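\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Sharp Worst-Case Exponents for Hyperrectangular Slimming of Reachable Sets at Almost Every Level of Control Authority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks how much a nominal reachable set in $\R^n$ must be shrunk in order to remain reachable after a small loss $\epsilon$ of control authority. El-Kebir, Pirosmanishvili, and Ornik proposed removing a hyperrectangular neighborhood of the boundary whose half-sides bound the trajectory deviation, which is $O(\epsilon)$. We show that this is unsound for nonconvex sets, and that in the worst case it is the \emph{volume} of the hyperrectangle that must dominate $\epsilon$. For $n\ge2$, half-sides of order $\epsilon^{\alpha_1},\dots,\epsilon^{\alpha_n}$, with $\alpha_i>0$, are sound at almost every nominal authority, for all smooth Lipschitz control-affine systems with compact path-connected initial sets, if and only if $\alpha_1+\dots+\alpha_n<1$. For $n\ge3$, one smooth time-varying system started from a single point defeats all exponents with sum greater than one, at every authority in an interval. For $n\ge7$, a polynomial time-invariant system started from a single point requires cubes of half-side at least $\epsilon^{1/(n-5)}/25$, again throughout an interval. The threshold exponent for slimming by cubes is thus $1/n$ for smooth systems, and lies between $1/n$ and $1/(n-5)$ for polynomial ones.
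\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{nner} approximations of reachable sets tell a planner which states a system can certainly attain. They can be computed by set propagation \cite{GP} or from Hamilton--Jacobi equations \cite{XFZ}, but repeating such a computation after an actuator fault is expensive. It is therefore attractive to compute the nominal reachable set once, and to shrink it when a fault occurs.

El-Kebir and Ornik \cite{EO} developed this approach for convex nominal and off-nominal reachable sets. El-Kebir, Pirosmanishvili, and Ornik \cite{EPO} dropped convexity and introduced \emph{hyperrectangular slimming}, in which each coordinate has its own margin. Their Theorem~2(iii) asserts that a componentwise bound on the trajectory deviation is a sufficient margin.\footnote{All statements about \cite{EPO} refer to the arXiv version. We have not checked the corresponding statements in the journal version.} For Lipschitz dynamics, this deviation is linear in the loss of authority $\epsilon$.

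The assertion is false, because a loss of authority can open a thin slit deep inside the reachable set. In the simplest counterexample this happens at one exceptional authority, so one may hope that a linear margin remains correct at almost all others. In this work, we show that it does not, and we find the correct exponents. Margins $(\epsilon^{\alpha_1},\dots,\epsilon^{\alpha_n})$ are sound for small $\epsilon$ at almost every authority if $\sum_i\alpha_i<1$ (Theorem~\ref{thm:upper}). If $\sum_i\alpha_i>1$, they fail at every authority in an interval for a smooth time-varying system started from a point, for $n\ge3$ (Theorem~\ref{thm:smooth}). If $\sum_i\alpha_i=1$, they can fail along a sequence of losses at almost every authority, for $n\ge2$ and an initial set of the generality allowed in \cite{EPO} (Theorem~\ref{thm:critical}). For cubes, polynomial time-invariant dynamics gain at most five dimensions (Theorem~\ref{thm:poly}).

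Hausdorff continuity of reachable sets in the control range is known \cite{AD}, and the persistence of individual reachable points has been studied under control sampling \cite{BT}. Hausdorff continuity does not bound the depth at which points are lost. That is a question of Sard type. Qualitative results of this type exist for sublevel sets \cite{DP} and tame set-valued maps \cite{Io}, and quantitative ones for smooth maps in finite dimension \cite{YC}. A related contrast, between a bound integrated over levels and its failure at one level, appears in \cite{Gu} for the number of holes of planar parallel sets. We know of no earlier determination of the slimming margin for nonconvex reachable sets.

Our upper bound is an elementary packing argument, and the main work lies in making control systems attain it. The constructions borrow several ideas. Distributing many values over a small set of nearly critical points goes back to Whitney \cite{Wh}. Summing infinitely many binary choices in a smooth map is due to Kupka \cite{Ku}. This was realized in control systems by Lerario, Rizzi, and Tiberio \cite{LRT}, and then by Wang and Zelenko \cite{WZ}, in counterexamples to the Sard conjecture. Those works exhibit a singular control reaching each point. Here we must exclude \emph{all} off-nominal controls from reaching a point, while nominal controls fill a large neighborhood of it. The polynomial example uses a Zeno cone in the manner of Asarin and Maler \cite{AM}, and the digit ordering of Lebesgue's space-filling curve \cite{Sa}.

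Section~\ref{sec:prelim} formulates the problem and gives the simple counterexample. Section~\ref{sec:main} establishes the sharp threshold, Section~\ref{sec:poly} constructs the polynomial system, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $e_1,\dots,e_n$ for the standard basis of $\R^n$, and $\vol$ for Lebesgue measure. For $\rho\in[0,\infty)^n$, let $H_\rho:=\prod_i[-\rho_i,\rho_i]$. As in \cite{EPO}, the slimming of a compact set $X$ with margin $\rho$ is
\begin{equation*}
\begin{split}
X_{\boxminus\rho}&:=X\setminus(\partial X+H_\rho)\\
&\phantom{:}=\{x: x+H_\rho\subseteq\inte X\},
\end{split}
\end{equation*}
where the equality holds because $H_\rho$ is symmetric and connected. For $\alpha\in(0,\infty)^n$, we put $|\alpha|:=\sum_i\alpha_i$ and $\epsilon^\alpha:=(\epsilon^{\alpha_1},\dots,\epsilon^{\alpha_n})$. ``Smooth'' means $C^\infty$. We will use the fact that a locally Lipschitz function of time has derivative zero almost everywhere (a.e.) on each of its level sets.

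\subsection{Problem Statement}

By a \emph{system} we mean
\begin{equation}\label{eq:sys}
\dot x=f(t,x,v,u),\quad x(0)\in\mathcal X_0,\quad v\in\mathcal V,\quad |u|\le\lambda,
\end{equation}
on a fixed interval $[0,T]$, with measurable inputs. Here $f$ is smooth, affine in $(v,u)$, and Lipschitz in $(t,x)$. The set $\mathcal V$ of healthy inputs is a convex polytope, and $\mathcal X_0\subseteq\R^n$ is nonempty, compact, and path-connected. The scalar input $u$ has \emph{authority} $\lambda\in[1,2]$. Polynomial dynamics with uniformly bounded trajectories are included, since they can be cut off outside a large ball.

Let $\X_\lambda$ be the forward reachable set at time $T$. These sets are compact and increase with $\lambda$. We regard $\X_\lambda$ as nominal and $\X_{\lambda-\epsilon}$ as off-nominal, always with $1\le\lambda-\epsilon<\lambda\le2$. By Gronwall's inequality, clipping $u$ changes a trajectory by $O(\epsilon)$.

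\begin{definition}[Sound margin]
A margin $\rho$ is \emph{sound at $(\lambda,\epsilon)$} if $(\X_\lambda)_{\boxminus\rho}\subseteq\X_{\lambda-\epsilon}$.
\end{definition}

Soundness is preserved when the entries of $\rho$ increase or $\epsilon$ decreases.

\begin{definition}[Sufficient exponent]
A vector $\alpha\in(0,\infty)^n$ is \emph{sufficient} for a system if, for a.e.\ $\lambda\in(1,2]$, there are $M,\epsilon_0>0$ such that $M\epsilon^\alpha$ is sound at $(\lambda,\epsilon)$ for all $\epsilon<\epsilon_0$.
\end{definition}

\begin{problem}\label{prob}
Determine which exponents are sufficient for every system in $\R^n$.
\end{problem}

The constants $M$ and $\epsilon_0$ may depend on the system and on $\lambda$, which makes lower bounds stronger. Those bounds also apply to changed dynamics: replacing $u$ by $(1-\epsilon/\lambda)u$ in $f$, with the input set unchanged, produces the same set $\X_{\lambda-\epsilon}$.

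\subsection{Failure of Slimming at a Prescribed Authority}

The following example shows why exceptional authorities have to be allowed.

\begin{proposition}\label{prop:simple}
Let $\dot x=(u,0)$, $T=1$, and
\[
\mathcal X_0=(\{-2,2\}\times[-1,1])\cup([-2,2]\times\{-1\}).
\]
For every $\epsilon\in(0,1]$, the only slimming of $\X_2$ contained in $\X_{2-\epsilon}$ is the empty set.
\end{proposition}

\begin{proof}
We have $\X_2=[-4,4]\times[-1,1]$, and every nonempty slimming of this rectangle contains the origin. A trajectory ending at the origin starts at $(\pm2,0)$, so it needs authority $2$.
\end{proof}

\begin{remark}
This example satisfies the hypotheses of \cite[Thm.~2]{EPO}. In the notation of that paper, the deviation dynamics $(\tilde u,0)$ have bounded growth with $a_i=1$, $b_i=\epsilon$, and $w_i(s,r)=\epsilon+r$, giving the margin $(3\epsilon,3\epsilon)$. Part (iii) of that theorem therefore fails for $\epsilon<1/3$. Its proof works with projections onto the coordinate axes, which do not detect the slit. The example does not affect the convex case of \cite{EO}, or outer approximation by fattening.
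\end{remark}

\section{Main results}\label{sec:main}

We first give a guarantee that depends only on the volume of the hyperrectangle. We then construct systems showing that its exponents cannot be improved.

\subsection{A Guarantee at Almost Every Authority}

\begin{theorem}[Volume criterion]\label{thm:upper}
Let $(\X_\lambda)_{\lambda\in[1,2]}$ be any increasing family of compact subsets of $\R^n$.
\begin{enumerate}
\item[(i)] For $\epsilon\in(0,1)$ and $\rho\in(0,\infty)^n$, the set of $\lambda\in[1+\epsilon,2]$ for which $\rho$ is unsound at $(\lambda,\epsilon)$ has outer measure at most
\[
\frac{2\epsilon\vol(\X_2)}{\rho_1\cdots\rho_n}.
\]
\item[(ii)] If $|\alpha|<1$, then for a.e.\ $\lambda$ the margin $\epsilon^\alpha$ is sound at $(\lambda,\epsilon)$ for all sufficiently small $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\lambda_1<\dots<\lambda_N$ be unsound authorities spaced at least $\epsilon$ apart. Choose $p_j\notin\X_{\lambda_j-\epsilon}$ with $p_j+H_\rho\subseteq\X_{\lambda_j}$. For $i<j$ we have $p_i+H_\rho\subseteq\X_{\lambda_j-\epsilon}$, so $p_j-p_i\notin H_\rho$. The boxes $p_j+H_{\rho/2}$ are thus disjoint subsets of $\X_2$, and $N\rho_1\cdots\rho_n\le\vol(\X_2)$. When $N$ is maximal, the intervals $(\lambda_j-\epsilon,\lambda_j+\epsilon)$ cover all unsound authorities.

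(ii) Put $\epsilon_k=2^{-k}$, and apply (i) with loss $\epsilon_k$ and margin $\epsilon_{k+1}^\alpha$. The resulting bounds are $O(2^{-k(1-|\alpha|)})$, hence summable. By the Borel--Cantelli lemma, for a.e.\ $\lambda$ this margin is sound at $(\lambda,\epsilon_k)$ for all large $k$. Monotonicity gives the claim for $\epsilon\in[\epsilon_{k+1},\epsilon_k]$.
\end{proof}

\begin{remark}
Part (i) gives a corrected, probabilistic form of the method of \cite{EPO}. Fix $\epsilon$ and $\rho$, and draw the nominal authority uniformly from $[1+\epsilon,2]$ at the design stage. Slimming then fails with probability at most $2\epsilon\vol(\X_2)/((1-\epsilon)\rho_1\cdots\rho_n)$. The theorem does not certify any particular $\lambda$.
\end{remark}

\subsection{Closing Slits at Prescribed Authorities}

To attain the packing bound, we need many slits that close at different authorities. A \emph{slit box} is an open box $B=p+\inte H_r$ together with a number $0<g<\min_i r_i$. Its \emph{double} is $p+\inte H_{2r}$, and its \emph{slit} is
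\[
\Sigma:=\{x\in B:|x_n-p_n|<g\}.
\]

\begin{lemma}\label{lem:slits}
Let $B_1,B_2,\dots$ be slit boxes whose doubles are pairwise disjoint and lie in a bounded set. Denote their centers, slits, slit half-widths, and smallest half-sides by $p_j$, $\Sigma_j$, $g_j$, and $\mu_j$. Assume that $g_j\mu_j^{-q}\to0$ for every $q\ge0$. Let $C$ be a compact set with $C\cap B_j=B_j\setminus\Sigma_j$ for all $j$, and let levels $\phi_j\in[1,2]$ be given.

Then there is a smooth compactly supported function $c$ such that the flow $\Phi^s$ of the vector field $c(x)e_n$, and the sets $C_\lambda:=\bigcup_{|s|\le\lambda}\Phi^s(C)\supseteq C$, satisfy
\[
B_j\subseteq C_\lambda\ \text{ if }\lambda\ge\phi_j,\qquad p_j\notin C_\lambda\ \text{ if }\lambda<\phi_j.
\]
\end{lemma}

\begin{proof}
Fix a smooth $\chi$ that equals $1$ on $[-1,1]^n$ and is supported in $(-2,2)^n$. Translate and rescale its coordinates to obtain $\chi_j$, equal to $1$ on $B_j$ and supported in the double of $B_j$. Put $c:=\sum_j(g_j/\phi_j)\chi_j$. The terms have disjoint supports, and their derivatives of order $q$ are $O(g_j\mu_j^{-q})$. The series therefore converges in every $C^q$ norm.

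In $B_j$, the flow is parallel to $e_n$ and has speed $g_j/\phi_j$. Each point of $\Sigma_j$ is reached in time at most $\phi_j$ from the nearer of the two faces of the slit normal to $e_n$, and these faces lie in $C$. Conversely, an orbit from $C$ to $p_j$ must cross half of the slit, which takes time $\phi_j$.
\end{proof}

If $\beta\ge0$ has integral one over $[0,1]$, then $C_\lambda$ is the reachable set at time $1$ of $\dot x=\beta(t)c(x)ue_n$, $|u|\le\lambda$, from $C$.

\subsection{A Smooth System Started from a Point}

We next create the slits from a single initial state. They will be gaps of a Cantor set. Put $g_k:=2^{-k^3-2}$ and $K_0:=[0,1]$. Obtain $K_k$ by removing the central open interval of length $2g_k$ from each interval of $K_{k-1}$. Then $K_k$ consists of $2^k$ intervals of a common length $L_k$, and
\[
2^kL_k=1-\sum_{j=1}^k2^jg_j\in(\tfrac12,1].
\]
With $h_j:=L_{j-1}-L_j$, we have $\sum_{j>k}h_j=L_k$ and
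\begin{equation}\label{eq:cantor}
K_k=\bigcup_{s\in\{0,1\}^k}\Big(\sum_{j=1}^ks_jh_j+[0,L_k]\Big).
\end{equation}
For $n\ge3$, let $\delta_k:=2^{-\sqrt k}$, and define the disjoint layers
\[
S_k:=\{x:\delta_{k+1}<x_2<\delta_k,\ 0<x_i<1\text{ for }i\ne2,n\}.
\]

\begin{lemma}\label{lem:comb}
For $n\ge3$, there are smooth Lipschitz dynamics, affine in $v\in[-1,1]^{n-1}$ and vanishing for $t\ge17$, whose reachable set $C$ from the origin at time $17$ satisfies
\[
C\cap S_k=\{x\in S_k:x_n\in K_k\}\quad\text{for all }k\ge1.
\]
\end{lemma}

\begin{proof}
Let $\ell_j:=j^{-2}$, $t_1:=3$, and $t_{j+1}:=t_j+7\ell_j$. The intervals $J_j:=[t_j,t_j+\ell_j]$ accumulate at $3+7\pi^2/6<15$. Fix a smooth $\beta\ge0$ of integral one supported in $(0,1)$, and put $\beta_j(t):=\ell_j^{-1}\beta((t-t_j)/\ell_j)$. Choose smooth functions $\psi,\omega,b$ with values in $[0,1]$ such that:
\begin{itemize}
\item $\psi=0$ on $(-\infty,-1]$ and $\psi=1$ on $[1,\infty)$;
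\item $\omega=1$ on $[-2,2]$ and $\omega=0$ outside $(-3,3)$;
\item $b=1$ on $[0,16]$ and $b=0$ on $[17,\infty)$.
\end{itemize}
Consider
\begin{equation}\label{eq:comb}
\begin{split}
\dot x_1&=b(t)v_1,\\
\dot x_2&=b(t)(1+v_2)+\textstyle\sum_j\delta_j\beta_j(t)\omega(x_1/\ell_j),\\
\dot x_i&=b(t)(1+v_i),\qquad 2<i<n,\\
\dot x_n&=\textstyle\sum_jh_j\beta_j(t)\psi(x_1/\ell_j).
\end{split}
\end{equation}
The derivatives of order $q$ of the $j$-th terms are $O(j^{2q+2}(\delta_j+h_j))$, which is summable. Hence the right-hand side is smooth with bounded derivatives.

Along any trajectory, $x_n(17)=\sum_js_jh_j$, where
\[
s_j:=\int_{J_j}\beta_j(t)\psi(x_1(t)/\ell_j)\,\mathrm dt\in[0,1].
\]
If $s_j\notin\{0,1\}$, continuity forces $|x_1|<\ell_j$ somewhere on $J_j$. Since $|\dot x_1|\le1$, we then have $|x_1|\le2\ell_j$ on all of $J_j$, and so $x_2(17)\ge\delta_j$. An endpoint in $S_k$ therefore has $s_1,\dots,s_k\in\{0,1\}$, and $x_n(17)\in K_k$ by \eqref{eq:cantor}.

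Conversely, let $z\in S_k$ with $z_n\in K_k$. Either $z_n\in\bigcap_jK_j$, or $z_n\in K_{j-1}\setminus K_j$ for some $j>k$. In the first case, $z_n=\sum_is_ih_i$ with all $s_i\in\{0,1\}$. In the second, $z_n=\sum_{i\le j}s_ih_i$ with $s_i\in\{0,1\}$ for $i<j$ and $s_j\in(0,1)$, and we set $s_i=0$ for $i>j$.

On $J_i$, hold $x_1$ at $-3\ell_i$ if $s_i=0$, at $3\ell_i$ if $s_i=1$, and otherwise at a value in $(-\ell_i,\ell_i)$ with $\psi(x_1/\ell_i)=s_i$. The initial time $3$ and the pauses of length $6\ell_i$ suffice for the transitions, and $x_1$ tends to $0$. Keep $v_2=\dots=v_{n-1}=-1$. At time $15$ we then have $x_n=z_n$ and $0\le x_2\le\delta_{k+1}$, with the other coordinates zero. Steer to $z$ during $[15,16]$, and remain there.
\end{proof}

\begin{theorem}[Failure at every authority]\label{thm:smooth}
For each $n\ge3$, there is a smooth time-varying system \eqref{eq:sys}, with $\mathcal X_0=\{0\}$ and $\mathcal V=[-1,1]^{n-1}$, having the following property. For every $\alpha\in(0,\infty)^n$ with $|\alpha|>1$ and every $M>0$, there is $\epsilon_0>0$ such that $M\epsilon^\alpha$ is unsound at $(\lambda,\epsilon)$ for all $\epsilon<\epsilon_0$ and all $\lambda\in[1+\epsilon,2]$.
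\end{theorem}

\begin{proof}
For $k\ge2$, cut $S_k$ along the $x_2$-axis into $k^{2(n-1)}$ sublayers of equal thickness
\[
\theta_k=(\delta_k-\delta_{k+1})k^{-2(n-1)}=2^{-O(\sqrt k)}.
\]
Label them by $m\in\{1,\dots,k^2\}^{n-1}$. In sublayer $m$, place a grid of boxes with half-sides
\[
r=(2^{-m_1},\dots,2^{-m_{n-1}},2^{-k-2}),
\]
whose doubles are disjoint and lie in the sublayer. Use spacing $4r_i$ in coordinate $i<n$. In coordinate $n$, center the boxes at the midpoints of the intervals of $K_{k-1}$; the doubles fit in these intervals because $4r_n<L_{k-1}$. The number of boxes, possibly zero, is
\begin{equation}\label{eq:count}
N(k,m)=2^{k-1}\Big\lfloor\frac{\theta_k}{4r_2}\Big\rfloor\prod_{i\ne2,n}\Big\lfloor\frac1{4r_i}\Big\rfloor.
\end{equation}
Assign them the levels $1+l/N(k,m)$, $l=1,\dots,N(k,m)$.

By Lemma~\ref{lem:comb}, $C$ meets each box in the complement of a slit of half-width $g_k$. There are finitely many boxes for each $k$, their half-sides are at least $2^{-k^2}$, and $g_k2^{qk^2}\to0$ for every $q$. Lemma~\ref{lem:slits} thus provides a function $c$. Add $\beta(t-17)c(x)u$ to the last equation of \eqref{eq:comb}, and take $T=18$. Then $\X_\lambda=C_\lambda$.

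By slightly decreasing the entries of $\alpha$, we may assume $M=1$. Choose
\[
m_i=\lfloor\alpha_i\log_2(1/\epsilon)\rfloor-1,\qquad k=\lfloor\alpha_n\log_2(1/\epsilon)\rfloor-3.
\]
For small $\epsilon$ we have $k\ge2$ and $1\le m_i\le k^2$. Moreover, $2\epsilon^{\alpha_i}\le r_i<4\epsilon^{\alpha_i}$ for all $i\le n$, and $\theta_k=\epsilon^{o(1)}$. By \eqref{eq:count},
\[
N(k,m)=\epsilon^{-|\alpha|+o(1)}>1/\epsilon.
\]
For any $\lambda\in[1+\epsilon,2]$, some box $B$ of this grid therefore has its level in $(\lambda-\epsilon,\lambda]$. Its center $p$ satisfies $p+H_{\epsilon^\alpha}\subseteq B\subseteq\inte\X_\lambda$ and $p\notin\X_{\lambda-\epsilon}$.
\end{proof}

As a consequence, sound slimming can discard far more than the fault itself removes.

\begin{corollary}\label{cor:volume}
Consider the system of Theorem~\ref{thm:smooth}, and let $\nu>1/n$. For a.e.\ $\lambda$ we have $\vol(\X_\lambda\setminus\X_{\lambda-\epsilon})=O(\epsilon)$, whereas for all small $\epsilon$ every margin $\rho$ that is sound at $(\lambda,\epsilon)$ satisfies
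\[
\vol\big(\X_{\lambda-\epsilon}\setminus(\X_\lambda)_{\boxminus\rho}\big)\ge\epsilon^\nu.
\]
\end{corollary}

\begin{proof}
The first claim holds wherever the monotone function $\lambda\mapsto\vol(\X_\lambda)$ is differentiable. Fix $1/n<\nu'<\min\{\nu,1\}$. By Theorem~\ref{thm:smooth}, a sound margin has $\rho_i>\epsilon^{\nu'}$ for some $i$. The set $C\subseteq\X_\lambda$ contains a fixed cube, of side $s$ say. On each line through this cube parallel to $e_i$, slimming removes a length of at least $\min\{s,\rho_i\}$. It thus removes a volume of at least $s^{n-1}\epsilon^{\nu'}$ from $\X_\lambda$, of which only $O(\epsilon)$ lies outside $\X_{\lambda-\epsilon}$.
\end{proof}

\subsection{The Critical Exponents}

When $|\alpha|=1$, there is not enough room to give each scale its own layer. We instead reuse the same region at all scales, closing finer slits before the coarser slits near them.

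\begin{theorem}[Failure at the threshold]\label{thm:critical}
Let $n\ge2$ and $|\alpha|=1$. There is a system $\dot x=c(x)ue_n$, with $c$ smooth and compactly supported, $T=1$, and a compact path-connected $\mathcal X_0$, having the following property. For a.e.\ $\lambda\in(1,2)$ and every $M>0$, the margin $M\epsilon^\alpha$ is unsound at $(\lambda,\epsilon)$ along a sequence $\epsilon\to0$.
\end{theorem}

\begin{proof}
Put $w_1=1/16$ and $w_{k+1}=w_k/(2k)$, so that $w_k\le2^{-k-3}$. Partition $[1,2)$ into intervals $[a,a+w_k)$, and let $E_k$ be the union of their initial parts $[a,a+w_k/k)$. Each of $E_1,\dots,E_{k-1}$ is a union of intervals of the $k$-th partition. Hence the $E_k$ are independent events of measure $1/k$. By the second Borel--Cantelli lemma, a.e.\ $\lambda$ belongs to infinitely many of them.

Let $M_k:=\frac12(k/4)^{1/n}$, which tends to infinity. It suffices to find $\epsilon_k\to0$ such that $M_k\epsilon_k^\alpha$ is unsound at $(\lambda,\epsilon_k)$ for all $\lambda\in E_k$ with $\lambda\ge1+\epsilon_k$.

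\emph{Construction.} We place finitely many slit boxes in $\Omega:=[0,2]\times[0,1]^{n-1}$ at each stage $k=1,2,\dots$. Throughout, the projections of their closed doubles along $e_1$ will have total $(n-1)$-volume less than $1/2$.

At stage $k$, for each interval $[a,a+w_k)$, let $O_a$ be the slab
\[
(a-2^{-k},\,a-2^{-k}+w_k)\times(0,1)^{n-1}
\]
with all earlier closed doubles removed. This is an open set of volume greater than $w_k/2$. Put $\epsilon_k:=w_k/(kN_k)$ for a large integer $N_k$, and call a translate of $H_{M_k\epsilon_k^\alpha}$ a \emph{cell}. A cell has volume $w_k/(4N_k)$, and its diameter tends to zero as $N_k\to\infty$. Tile space by cells dilated by the factor $(3/2)^{1/n}$. For large $N_k$, the tiles contained in $O_a$ have total volume greater than $w_k/2$. Each $O_a$ then contains $N_k$ pairwise disjoint cells.

Assign these cells the levels $a+l\epsilon_k$, $l=0,\dots,N_k-1$. At the center of each cell, place a cubical slit box with the same level. Make it so small that its closed double lies in the cell and the projection bound persists. For the $j$-th box overall, also require half-side $\mu_j\le2^{-j}$, and take slit half-width $\mu_j^{j+1}$.

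Let $\mathcal X_0:=\Omega\setminus\bigcup_j\Sigma_j$, which is compact. To join two of its points, take the segment between them and replace its passage through each slit by a path in the boundary of that slit. These boundaries are path-connected and lie in $\mathcal X_0$. The resulting path is continuous because the diameters of the slits tend to zero. Apply Lemma~\ref{lem:slits} with $C=\mathcal X_0$ to obtain $c$.

\emph{Unsoundness.} Let $\lambda\in E_k$. Some cell of stage $k$, with center $p$ and contained in some $O_a$, has a level $\phi$ with $a\le\phi\le\lambda<\phi+\epsilon_k$. Thus $p\notin\X_{\lambda-\epsilon_k}$.

Remove the other cells of stage $k$ from $O_a$. This leaves an open neighborhood $O$ of the chosen cell. A point $x\in O$ lies in $\mathcal X_0$, in the slit centered at $p$, or in a slit of a stage $k'>k$. In the last case, the level of that slit is less than
\[
x_1+2^{-k'}+w_{k'}<a-2^{-k}+w_k+2^{-k-1}+w_{k+1}<a.
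\]
In all three cases $x\in\X_\lambda$. The cell therefore lies in $\inte\X_\lambda$, so $p$ survives the slimming.
\end{proof}

We can now answer Problem~\ref{prob}.

\begin{corollary}[Sharp threshold]\label{cor:sharp}
For $n\ge2$, a vector $\alpha\in(0,\infty)^n$ is sufficient for every system \eqref{eq:sys} if and only if $|\alpha|<1$.
\end{corollary}

\begin{proof}
If $|\alpha|<1$, use Theorem~\ref{thm:upper}. Otherwise, apply Theorem~\ref{thm:critical} to $\alpha/|\alpha|$, whose margins are at least as large as those of $\alpha$.
\end{proof}

\section{A Polynomial Example}\label{sec:poly}

The preceding systems store infinitely many parameters in bump functions. We now show that polynomial dynamics can behave almost as badly. The reachable set will have a slit that closes, as $\lambda$ grows, in the order of a space-filling curve.

Fix $d\ge2$, let $N:=2^d$, and enumerate $\{0,1\}^d$ as $q_1,\dots,q_N$. For a sequence $\mathbf j=(j_1,j_2,\dots)$ in $\{1,\dots,N\}$, put
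\[
Y(\mathbf j):=\sum_{k\ge1}2^{-k}q_{j_k},\qquad W(\mathbf j):=1+\sum_{k\ge1}(j_k-1)N^{-k}.
\]
We first build a system with state constraints that computes $Y(\mathbf j)$ and checks that $W(\mathbf j)\le\lambda$. We then remove the constraints at the cost of one state.

\subsection{A Constrained System}

The state is $\xi=(\tau,a,b,w,y)\in\R^4\times\R^d$, with $\xi(0)=(1,0,0,1,0)$. Table~\ref{tab:modes} lists finitely many \emph{modes} $i$, each with a polynomial guard $P_i$ and a polynomial vector field $F_i$. There,
\[
\kappa:=\frac{d}{N(1-(3/4)^d)}.
\]

\begin{table}[t]
\centering
\caption{The modes. There is one write mode for each $j=1,\dots,N$.}
\label{tab:modes}
\begin{tabular}{lllll}
\toprule
Mode & Guard $P_i$ & $(\dot\tau,\dot a,\dot b)$ & $\dot w$ & $\dot y$\\
\midrule
select & $b$ & $(0,1,0)$ & $0$ & $0$\\
write $j$ & $a-j\tau$ & $(-1,-j,3)$ & $\kappa(j-1)\tau^{d-1}$ & $2q_j$\\
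clear & $b-\tau$ & $(0,-1,0)$ & $0$ & $0$\\
return & $a$ & $(-1,0,-3)$ & $0$ & $0$\\
exit & $\tau^2+(a-b)^2$ & $(0,1,1)$ & $0$ & $0$\\
idle & $0$ & $(0,0,0)$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

Let $Q:=ab(b-\tau)\prod_{j=1}^N(a-j\tau)$ and $T:=4N+2$. Consider
\begin{equation}\label{eq:machine}
\dot\xi=\sum_i\sigma_iF_i(\xi)+\gamma Q(\xi)\,(w-u,v_1,v_2,v_3,0),
\end{equation}
where $\sigma$ is a probability vector, $v\in[-1,1]^3$, and $|u|\le\lambda$.

As long as the last term of \eqref{eq:machine} has entries of magnitude at most one, $\tau,a,b,y$ have bounded derivatives on $[0,T]$, and hence so does $w$. The resulting bound on $\xi$ does not depend on $\gamma$. For small $\gamma$, the last term therefore never reaches magnitude one, and all trajectories are uniformly bounded. Fix such a $\gamma\in(0,1)$, small enough also that $|Q-1|\le1/10$ whenever $\|(\tau,a,b)-(0,1,1)\|_\infty\le2\gamma$.

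Call a controlled trajectory \emph{legal} if $\sigma_i(t)P_i(\xi(t))=0$ a.e.\ for every mode $i$. Let $\mathcal L_\lambda$ be the set of endpoints of legal trajectories. We write points as $(z,y)$, with $z=(\tau,a,b,w)$.

\begin{lemma}\label{lem:complete}
If $W(\mathbf j)\le\lambda$ and $\|z-(\gamma,1,1,W(\mathbf j))\|_\infty\le\gamma/4$, then $(z,Y(\mathbf j))\in\mathcal L_\lambda$.
\end{lemma}

\begin{proof}
A \emph{round} with digit $j$ starts at $(\tau,a,b)=(s,0,0)$ and uses the modes select, write $j$, clear, and return, in this order:
\begin{equation*}
\begin{split}
(s,0,0)&\to(s,js,0)\to\tfrac34(s,js,s)\\
&\to\tfrac34(s,0,s)\to(s/2,0,0).
\end{split}
\end{equation*}
It is legal, keeps $Q=0$, and takes time $(7j/4+1/2)s\le2Ns$. It adds $(s/2)q_j$ to $y$, and $(j-1)(s/2)^d$ to $w$.

Perform rounds with digits $j_1,j_2,\dots$, the $k$-th having $s=2^{1-k}$. Within time $4N$ the state reaches $(0,0,0,W,Y)$, where $W=W(\mathbf j)$ and $Y=Y(\mathbf j)$. Idle until time $4N$. Then use the exit mode for one time unit with $u=W$ and $v=0$, which leads to $(0,1,1,W,Y)$.

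In the last time unit, use the idle mode and move to $(z,Y)$ at constant velocity. On this segment $|Q-1|\le1/10$ and $|w-W|\le1/4$. The required inputs thus satisfy $|v_i|\le1$ and $w-u=z_1/(\gamma Q)\in[1/2,3/2]$. Hence $-1\le u\le W\le\lambda$, and the inputs are admissible.
\end{proof}

\begin{lemma}\label{lem:sound}
If $(z,y)\in\mathcal L_\lambda$ and $Q(z)\ne0$, then $y=Y(\mathbf j)$ for some $\mathbf j$ with $W(\mathbf j)\le\lambda$.
\end{lemma}

\begin{proof}
Consider a legal trajectory ending at $(z,y)$.

\emph{Leaving $\{Q=0\}$.} For the select, write, clear, and return modes, $P_i$ is a linear factor of $Q$ and $F_i$ is tangent to $\{P_i=0\}$. Thus $\nabla Q\cdot F_i=0$ on that set. Where the exit guard vanishes, $Q=a^{N+3}$ and $\nabla Q\cdot F_{\mathrm{exit}}=(N+3)a^{N+2}\ge0$, since $N$ is even. Along the trajectory, therefore,
\[
\dot Q=(N+3)\sigma_{\mathrm{exit}}a^{N+2}+m(t)Q,\qquad Q|_{t=0}=0,
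\]
with $m$ bounded and measurable. By variation of constants, there is $t_*<T$ such that $Q=0$ on $[0,t_*]$ and $Q>0$ on $(t_*,T]$. Moreover, $\sigma_{\mathrm{exit}}>0$ on a subset of positive measure of every interval $(t_*,t_*+\delta)$. By legality, the set
\[
E:=\{t>t_*:\tau(t)=0,\ a(t)=b(t)\}
\]
also meets each such interval in positive measure.

Continuity and $Q|_{t=t_*}=0$ now give $\tau=a=b=0$ at $t_*$. After $t_*$, only the exit and idle modes are legal, so $y$ is constant and $\dot\tau=\gamma Q(w-u)$. Since $\dot\tau=0$ a.e.\ on $E$, we have $w=u\le\lambda$ a.e.\ on $E$. Hence $w(t_*)\le\lambda$.

\emph{Reaching $\tau=0$.} On $[0,t_*]$, the last term of \eqref{eq:machine} vanishes and $\tau$ is nonincreasing. Let $t_0\le t_*$ be its first zero. On $[t_0,t_*]$, the write and return modes have weight zero a.e., so $w$ and $y$ are constant and $\dot b=\sigma_{\mathrm{exit}}$. The exit guard and $Q=0$ together force $b=0$. Thus $b\dot b=0$ a.e.\ on this interval, and $b(t_0)=0$. It remains to show that $(w,y)=(W(\mathbf j),Y(\mathbf j))$ at $t_0$ for some $\mathbf j$.

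\emph{Decomposition into rounds.} On $[0,t_0)$ the exit mode is illegal. The point $(A,B):=(a,b)/\tau$ is locally Lipschitz in time and starts at $(0,0)$. Since $Q=0$, it stays on the union of the lines $B=0$, $B=1$, and $A=0,\dots,N$. Each line carries one non-idle mode, whose contribution to $\tau(\dot A,\dot B)$ is
\begin{align*}
&(1,0)\text{ on }B=0, &&(0,B+3)\text{ on }A=j\ge1,\\
&(-1,0)\text{ on }B=1, &&(0,B-3)\text{ on }A=0.
\end{align*}
At a crossing of two lines, the two available velocities are linearly independent. As $(\dot A,\dot B)=0$ a.e.\ on the times spent at that crossing, the trajectory is idle at a.e.\ such time. Away from crossings only one non-idle mode is legal, so $\xi$ follows an integral curve of that mode, up to a nondecreasing change of time.

It follows that $(A,B)$ traverses the edges within $[0,N]\times[0,1]$ only in the directions listed. It can leave this rectangle only along one of the outgoing rays
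\begin{gather*}
\{B=0,\,A>N\},\qquad\{B=1,\,A<0\},\\
\{A=j\ge1,\,B>1\},\qquad\{A=0,\,B<0\},
\end{gather*}
and it never returns from such a ray. On the horizontal rays $\tau$ is constant, contradicting $\tau(t_0)=0$. On the vertical rays $|b|$ is positive and nondecreasing, contradicting $b(t_0)=0$.

The point therefore moves right along $B=0$, up some line $A=j$, left along $B=1$, and down $A=0$, and repeats. Each such cycle is a round, possibly slowed down. Each round halves $\tau$, and $\tau\to0$ as $t\to t_0$. Hence $[0,t_0)$ is exhausted by an infinite sequence of rounds, whose digits form the required $\mathbf j$.
\end{proof}

\subsection{Removing the Constraints}

We add an angle that can complete half a turn, in either direction, only along legal trajectories. The two half-turns meet at the slit.

\begin{theorem}[Polynomial lower bound]\label{thm:poly}
For each $n\ge7$, there is a polynomial, time-invariant, control-affine system \eqref{eq:sys} in $\R^n$, with a single initial state and uniformly bounded trajectories, and there is $\epsilon_0>0$, such that the margin
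\[
\tfrac1{25}\,\epsilon^{1/(n-5)}(1,\dots,1)
\]
is unsound at $(\lambda,\epsilon)$ for all $\epsilon<\epsilon_0$ and all $\lambda\in[1+\epsilon,2]$.
\end{theorem}

\begin{proof}
Take $d=n-5$. Choose $c_0>0$ such that $c_0P_i^2\le1$ for all modes along all trajectories of \eqref{eq:machine}. Write $\sigma_i=\sigma_i^++\sigma_i^-$, where $(\sigma^+,\sigma^-)$ is a single probability vector, and adjoin
\[
\dot\theta=\frac\pi T\sum_i(\sigma_i^+-\sigma_i^-)\big(1-c_0P_i(\xi)^2\big),\qquad\theta(0)=0.
\]
Then
\[
|\theta(T)|\le\pi-\frac{\pi c_0}T\int_0^T\sum_i\sigma_iP_i(\xi)^2\,\mathrm dt,
\]
so $|\theta(T)|=\pi$ implies legality. Along a legal trajectory, the choice $\sigma_i^\pm=(1\pm s)\sigma_i/2$ gives $\theta(T)=s\pi$, for any $s\in[-1,1]$.

No right-hand side depends on $y_1$ or $\theta$. We may therefore replace these two states by $\zeta:=e^{y_1+\mathrm i\theta}\in\mathbb C\cong\R^2$, which satisfies
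\[
\dot\zeta=(\dot y_1+\mathrm i\dot\theta)\zeta,\qquad\zeta(0)=1.
\]
This is a polynomial, time-invariant, control-affine system with $d+5$ states. Its healthy inputs range over the product of a simplex and $[-1,1]^3$. Let $\Psi(\xi,\theta)\in\R^n$ denote the change of variables. We have shown that
\begin{equation}\label{eq:wrap}
\Psi(\mathcal L_\lambda\times\R)\subseteq\X_\lambda,\qquad\Psi(\xi,\pi)\in\X_\lambda\ \Rightarrow\ \xi\in\mathcal L_\lambda.
\end{equation}

Let $\epsilon\le\gamma/4$ and $\lambda\in[1+\epsilon,2]$. Take the least $k$ with $N^{-k}\le\epsilon/2$, so that $2^{-k}>\epsilon^{1/d}/4$. The interval $(\lambda-\epsilon,\lambda]$ contains an interval $I=[W_0,W_0+N^{-k}]$ with $N^kW_0$ an integer. This interval is the range of $W$ over the sequences having a certain prefix $(j_1,\dots,j_k)$. The range of $Y$ over the same sequences is a closed dyadic cube $D$ of side $2^{-k}$. Let $y^*$ be its center, and put
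\[
z^*:=(\gamma,1,1,W_0),\qquad x^*:=\Psi((z^*,y^*),\pi).
\]

The point $y^*$ lies in no other dyadic cube of that size. Any $\mathbf j$ with $Y(\mathbf j)=y^*$ thus has the given prefix, and so $W(\mathbf j)>\lambda-\epsilon$. Since $Q(z^*)\ne0$, Lemma~\ref{lem:sound} and \eqref{eq:wrap} give $x^*\notin\X_{\lambda-\epsilon}$.

On the other hand, $N^{-k}\le\gamma/8$, so Lemma~\ref{lem:complete} gives
\[
\{z:\|z-z^*\|_\infty\le\gamma/8\}\times D\subseteq\mathcal L_\lambda.
\]
Put $r:=\epsilon^{1/d}/24$, and take $\epsilon$ so small that $r\le\gamma/8$. Suppose that $\|x-x^*\|_\infty\le r$. The $\zeta$-components then satisfy $|\zeta-\zeta^*|\le\sqrt2\,r$ and $|\zeta^*|\ge1$, so
\[
\big|\log|\zeta|-y_1^*\big|\le3r<2^{-k-1}.
\]
Hence $x\in\Psi(\mathcal L_\lambda\times\R)\subseteq\X_\lambda$. The closed cube of half-side $\epsilon^{1/d}/25$ about $x^*$ therefore lies in $\inte\X_\lambda$.
\end{proof}

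\section{Conclusion}\label{sec:concl}

We have determined the worst-case exponents for hyperrectangular slimming. At a prescribed authority, there may be no nonempty sound slimming. At almost every authority, for $n\ge2$, margins of order $\epsilon^\alpha$ suffice for all systems \eqref{eq:sys} exactly when $|\alpha|<1$, whereas margins proportional to the deviation bound $O(\epsilon)$ have $|\alpha|=n$. Choosing the sides separately only distributes a total exponent of one among the coordinates. For cubes, and hence for balls, the threshold exponent is $1/n$. For polynomial time-invariant systems with $n\ge7$, it lies in $[1/n,\,1/(n-5)]$ by Theorems~\ref{thm:upper} and~\ref{thm:poly}.

Our systems are designed to be worst cases. The lower bounds do not address generic dynamics, or methods other than slimming. The exact polynomial threshold remains open. For a single initial state, we have also left open the planar case and the critical case $|\alpha|=1$.

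\end{document}
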